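# On the Cost of Gradient-Free Sampling from Thin-Tailed Targets: A Sharp Lower Bound for All Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Metropolized Algorithm with Optimization step (MAO) of Khribch, Deligiannidis and Paulin uses the mode of the target, a warm start, and one value of the potential per step. We ask how fast any algorithm with these resources can be. For strongly convex potentials on $\mathbb R^d$ whose gradient grows at most like $|z|^{\alpha-1}$, the answer is $d^{2-2/\alpha}$ evaluations, up to logarithms. Below this budget, no algorithm improves asymptotically on returning its initial point, even with exact values and unlimited computation. If the Hessian growth is also bounded and values have relative precision $d^{-b}$, the exponent is at least $2-2(b+1)/\alpha$. In the limiting case of a Gaussian restricted to a convex set, we show that the $\tilde O(d^2)$ warm-start cost of the ball walk is optimal among all membership algorithms. The main tool is a nearly quadratic lower bound for finding a crude approximate null vector of a Gaussian matrix.

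## 1 Introduction

A mixing-time bound describes one Markov chain. It leaves open whether a different proposal, an adaptive scheme or a method without a Markov chain could do much better with the same information. We study this question for gradient-free sampling from thin-tailed distributions.

### 1.1 Problem set up and related work

The task is to sample from $\pi\propto e^{-f}$ on $\mathbb R^d$. When $\nabla f$ grows superlinearly, the Metropolis-adjusted Langevin algorithm (MALA) can fail to be geometrically ergodic [14]. Khribch, Deligiannidis and Paulin [1] therefore proposed MAO. It first computes the mode $z^*$, and then runs a Metropolis chain with proposal $\mathcal N(z-h(z-z^*),2hI)$.

For potentials of growth order $\alpha$, they state a mixing time of $\tilde O(d^{\alpha-1})$. This improves to $\tilde O(d^{2-2/\alpha})$ when the target concentrates at radius $d^{1/\alpha}$. They leave sharpness open. Later work gives the sharp spectral gap of random-walk Metropolis for smooth targets [2] and upper bounds on its mixing time for steep potentials [12].

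Lower bounds are known for individual chains such as MALA [16], and for general algorithms with gradient access [4, 18, 19]. For function values, Gopi, Lee and Liu [6] sample $G$-Lipschitz convex perturbations of a standard Gaussian potential with $\tilde O(G^2)$ evaluations. Their lower bound concerns an oracle that evaluates a random summand of the potential, so it does not apply to exact values of $f$.

### 1.2 On lower bounds and initialization

The closest results to ours are nearly quadratic lower bounds for other tasks. Rademacher and Vempala [13] prove one for volume computation, using the fact that the facets of a random parallelepiped remain conditionally independent. Kerger [8] proves one for deterministic convex optimization from exact values. Zhang, Zhang, Qi and Lin [17] treat randomized optimization by controlling the means of log-concave posteriors. We use both conditional independence and posterior means.

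Hardness of optimization says that a good point is difficult to locate. MAO is given both the minimizer and a typical point, so we must show that a *second* typical point is difficult to find. We then conclude with a warm start that is biased in a hidden direction, an idea of Zhou and Suzuki [18]. The comparison with returning the initial point appears in Zou and Wang [19]. The dimension-dependent bounds of those two papers concern well-conditioned targets and are subpolynomial.

### 1.3 Contributions

Our main result is a lower bound of $\tilde\Omega(d^{2-2/\alpha})$ exact values for every gradient-free sampler, under the gradient growth condition of [1] (Theorem 1). A short reduction to known samplers shows that it is sharp (Theorem 2). Theorem 3 treats the additional Hessian condition of [1], and Theorem 4 gives the consequences for Lipschitz potentials and convex sets.

The new ingredient is Proposition 5. For a Gaussian matrix $V$ with $T$ rows and at most $2T$ columns, finding a unit vector $\xi$ with $\|V\xi\|_\infty<1/2$ takes $\tilde\Omega(T^2)$ exact evaluations of $\|Vx\|_\infty$.

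## 2 Background

### 2.1 Terminology and assumptions

Fix $\alpha\ge2$ and a constant $K\ge\alpha^32^\alpha$. A *potential* is a continuously differentiable, $1$-strongly convex function with $f(0)=0$ and $\nabla f(0)=0$. In particular, the mode is known exactly. The two growth conditions of [1] are

$$
\text{(i)}\quad |\nabla f(z)|\le K(1+|z|^{\alpha-1}),\qquad\qquad
\text{(ii)}\quad \|\nabla^2f(z)\|\le K(1+|z|^{\alpha-2}).
$$

In (ii), the gradient is locally Lipschitz and the bound holds almost everywhere. Let $\mathcal G_\alpha$ be the class of potentials satisfying (i), and $\mathcal E_\alpha$ the class satisfying both. Condition (ii) is called redundant in [1], but it does not follow from (i), so we keep the classes apart.

A target is *$\gamma$-concentrated* if, for each $s\in(0,1)$, a ball about $0$ of radius $\tau(s)d^{1/\gamma}$ has mass at least $1-s$. Here $\tau$ is polylogarithmic and independent of $d$. This is the concentration requirement of Assumption B in [1], in the form used in its proofs.

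The letters $c,C$ denote positive universal constants. The notation $\tilde O,\tilde\Omega$ hides logarithms and constants depending on the fixed parameters.

### 2.2 Gradient-free samplers

A law $\mu_0$ is *$\beta$-warm* if $\mu_0\le\beta\pi$. A *gradient-free sampler with budget $q$* receives one draw $Z_0$ from an unknown $\beta$-warm law. It evaluates $f$ at no more than $q$ adaptively chosen points and returns a point. Its rules may be any randomized measurable maps. Its *error* is the total variation distance from its output law to $\pi$. Returning $Z_0$ gives error at most $1-1/\beta$.

This model includes MAO with any tuning, random-walk and multiple-try Metropolis, slice samplers, adaptive and nonreversible variants, and methods based on finite differences. Draws from a fixed law, such as the feasible start of [1], are free.

Values are exact unless stated otherwise. An oracle has *relative precision $\eta$* if it returns the values of a function $\hat f$ with $|\hat f-f|\le\eta f$.

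### 2.3 Standard facts

**(F1)** Suppose a law is $1$-strongly log-concave on an affine subspace and $\phi$ is $1$-Lipschitz. Then $\mathbb Ee^{s(\phi-\mathbb E\phi)}\le e^{s^2/2}$, and $\phi$ exceeds its median by $s>0$ with probability at most $e^{-s^2/2}$. The covariance of the law is at most $I$.

**(F2)** For any block $x$ of coordinates, integration by parts gives $\mathbb E_\pi\langle x,\nabla_xf\rangle=\dim x$. If $f$ is convex and $f(0)=0$, it follows that $\mathbb E_\pi f\le d$.

**(F3)** If $\mu_0$ is $\beta$-warm for $\pi$ and $\|\pi-\pi'\|_{TV}\le\delta$, then some law within $\beta\delta$ of $\mu_0$ is $\beta$-warm for $\pi'$. Indeed, $\min(\mu_0,\beta\pi')$ has mass at least $1-\beta\delta$, and it can be completed to a probability measure below $\beta\pi'$.

## 3 The hard targets

Write $z=(x,y)\in\mathbb R^{2T}\times\mathbb R^{d-2T}$. For a $T\times2T$ matrix $V$ with rows $v_i$, set

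$$
u(x)=\frac{\|Vx\|_\infty}{2\sqrt T},\qquad \|z\|_V=u(x)+|y|.
$$

Call $V$ *regular* if $\max_i|v_i|\le2\sqrt T$. Then $u$ is $1$-Lipschitz and the seminorm $\|\cdot\|_V$ is $\sqrt2$-Lipschitz. Our targets are small perturbations of $\pi_V\propto e^{-f_V}$, where

$$
f_V(z)=\tfrac12|z|^2+\lambda\|z\|_V^\alpha,\qquad d^{1-\alpha/2}\le\lambda\le1. \tag{1}
$$

The parameters are

$$
r=(d/\lambda)^{1/\alpha}\le\sqrt d,\qquad G=d/r,\qquad T=\lfloor G/\log d\rfloor. \tag{2}
$$

The last term of (1) is flat at the mode. However, the entropy of the $y$ coordinates pushes $\|z\|_V$ up to order $r$, where that term has slope of order $G$. Since $G\gg T$, this forces $u(x)$ to be small. Meanwhile, the component of $x$ in $\ker V$ is standard Gaussian. Every typical point therefore supplies an approximate null vector of $V$.

## 4 Main results

### 4.1 Bounds under gradient growth

**Theorem 1.** *Fix $\alpha\ge2$ and $\beta>1$. For every gradient-free sampler with budget*

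$$q\le d^{2-2/\alpha}/\log^{13}d,$$

*there are $f\in\mathcal G_\alpha$ and a $\beta$-warm start on which its error is at least $1-1/\beta-o(1)$ as $d\to\infty$. The $o(1)$ term does not depend on the sampler. The target can be taken $\gamma$-concentrated with $\gamma=\min\{\alpha,\,2\alpha/(\alpha-1)\}$.*

**Theorem 2.** *For large $d$, there is a sampler with budget $O_{\alpha,K}(d^{2-2/\alpha}\log^5d)$ and error at most $1/d$ on every $f\in\mathcal G_\alpha$. It needs no warm start. It also works at relative precision $d^{-b_0}$, for a universal constant $b_0$.*

**Discussion of the bounds.** The optimal exponent on $\mathcal G_\alpha$ is $2-2/\alpha$, and a warm start does not change it. For quartic growth it is $3/2$.

For $2\le\alpha\le3$, the hard targets are $\alpha$-concentrated. This is the concentration under which [1] states the rate $d^{2-2/\alpha}$. In this range, a method that beats that exponent must use condition (ii) or a stronger oracle.

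**Gaussian growth.** At $\alpha=2$, Theorem 1 gives $\tilde\Omega(d)$, the familiar cost of a random walk. For every $\alpha>2$ it is superlinear, so polynomially many finite-difference gradients are needed.

### 4.2 Bounds under Hessian growth

**Theorem 3.** *Fix $b>1$, $\alpha\ge2(b+1)$ and $\beta>1$. For every gradient-free sampler with budget*

$$q\le d^{2-2(b+1)/\alpha}/\log^{13}d,$$

*there are $f\in\mathcal E_\alpha$, an oracle of relative precision $d^{-b}$, and a $\beta$-warm start on which its error is at least $1-1/\beta-o(1)$.*

For fixed large $b$, the optimal exponent on $\mathcal E_\alpha$ is therefore $2-\Theta(1/\alpha)$ as $\alpha\to\infty$. We do not determine the exponent on $\mathcal E_\alpha$ for exact values.

### 4.3 Lipschitz potentials and convex sets

**Theorem 4.** *Fix $\beta>1$. In each of the following settings, every algorithm has worst-case error at least $1-1/\beta-o(1)$ from a $\beta$-warm start.*

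*(a) The target is proportional to $e^{-|z|^2/2-F(z)}$, with $F$ even, convex and $G$-Lipschitz. The budget is $G^2/\log^{13}G$ exact values, where $d\ge G\to\infty$.*

*(b) The target is the standard Gaussian restricted to a symmetric convex set containing the unit ball. The budget is $d^2/\log^{13}d$ membership queries, where $d\to\infty$.*

Part (a) matches the upper bound of [6]. Part (b) corresponds to $\alpha=\infty$, and matches the $\tilde O(d^2)$ warm-start cost of the ball-walk sampler of Cousins and Vempala [5].

## 5 Proofs

We first state the key proposition and deduce the lower bounds. We then prove the proposition and the tail bounds it uses. The upper bound comes last. Throughout, $T$ and $d$ are sufficiently large.

### 5.1 Approximate null vectors

Let $(v_i,\zeta_i)\in\mathbb R^n\times\mathbb R^D$ for $1\le i\le T$, and let $V$ have rows $v_i$. A *max query* is a list of $2T$ affine functions, each depending on a single pair $(v_i,\zeta_i)$. The reply is the exact maximum of their values. For example, $\|Vx\|_\infty$ is the reply to one max query. The auxiliary vectors $\zeta_i$ will be used for smoothing.

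**Proposition 5.** *Let the pairs $(v_i,\zeta_i)$ be independent standard Gaussian vectors, with $n\le2T$ and $D$ arbitrary. Suppose a randomized algorithm makes at most $T^2/\log^{10}T$ adaptive max queries and returns a unit vector $\xi\in\mathbb R^n$. Then*

$$\mathbb P\big(\|V\xi\|_\infty\ge\tfrac12\big)\ge1-C/\log T.$$

The next lemma turns this into a statement about warm starts.

**Lemma 6.** *Let $f_V(z)=\frac12|z|^2+\Psi(u(x),y)$, where $\Psi$ takes values in $[0,\infty]$ and does not depend on $V$. Assume that, for every $V$, the second term is an even convex function of $z$ that is finite near $0$. Assume also that*

$$\pi_V(u>\varepsilon)\le\varepsilon\quad\text{for every }V,\qquad\text{where }\varepsilon\to0\text{ as }T\to\infty. \tag{3}$$

*For fixed $\beta>1$, there is a random triple $(V,\mu_0,\mathcal A)$ with the following properties.*

*(a) The law $\mu_0$ is $\beta$-warm for $\pi_V$, and the set $\mathcal A$ satisfies $\pi_V(\mathcal A)\ge1-1/\beta-o(1)$.*

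*(b) The matrix $V$ is regular with probability $1-o(1)$.*

*(c) Let the $\zeta_i$ be standard Gaussian and independent of everything else. Any algorithm that receives $Z_0\sim\mu_0$ and makes at most $T^2/\log^{10}T$ max queries returns a point of $\mathcal A$ with probability $o(1)$, uniformly over algorithms and $D$.*

*Proof.* We use the standard planting construction. Draw $(V,Z_0)$ with joint density proportional to $\exp(-\|V\|_F^2/2-f_V(z_0))$, and write $Z_0=(x_0,y_0)$. Given $V$, the point $Z_0$ has law $\pi_V$. The value $f_V(Z_0)$ depends on $V$ only through $Vx_0$. Hence, given $(Z_0,Vx_0)$, the restriction of $V$ to the orthogonal complement of $x_0$ is standard Gaussian.

Let $P$ be the orthogonal projection onto $\ker V$, which has dimension $T$ almost surely. Define

$$\mathcal T=\big\{z:\ u(x)\le\varepsilon,\ \ \tfrac12\sqrt T\le|Px|\le|x|\le2\sqrt T\big\}.$$

Under $\pi_V$, the vector $Px$ is standard Gaussian on $\ker V$. Also, $x$ is centred with covariance at most $I$. Thus (3) and (F1) give $\pi_V(\mathcal T)=1-o(1)$.

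Given $(V,Z_0)$, draw $w$ uniformly from the unit sphere of $\ker V$. Let

$$B=\{z:|\langle w,x\rangle|\le t|Px|\},$$

with $t=t(T,\beta)$ chosen so that $\pi_V(B)=1/\beta$. Put $\mu_0=\pi_V(\cdot\mid B)$ and $\mathcal A=\mathcal T\setminus B$. This proves (a).

If $Z_0\in\mathcal T$, each row has component at most $4\varepsilon$ along $x_0$. Its remaining squared length has law $\chi^2_{2T-1}$. A union bound proves (b).

For (c), first run the algorithm from $Z_0\sim\pi_V$. Write its output as $Z=(x,y)$, and decompose $x=ax_0+x^\perp$ orthogonally. Apply Proposition 5 conditionally on $(Z_0,Vx_0)$. With probability $1-o(1)$,

$$\|Vx^\perp\|_\infty\ge|x^\perp|/2.$$

Suppose also that $Z,Z_0\in\mathcal T$. Then $|a|\le4$, so $\|Vx^\perp\|_\infty\le10\varepsilon\sqrt T$ and $|x^\perp|\le20\varepsilon\sqrt T$. The angle $\theta\in[0,\pi/2]$ between the lines spanned by $Px$ and $Px_0$ therefore satisfies $\sin\theta\le40\varepsilon$.

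Given $(V,Z_0,Z)$, the vector $w$ is still uniform. Project it onto a plane containing the two lines and condition on the length of the projection. The directions for which $Z_0\in B$ form two arcs or the whole circle. Those for which $Z\in B$ form the same set rotated by $\theta$. So the conditional probability of $\{Z_0\in B,\ Z\notin B\}$ is at most $\theta/\pi\le20\varepsilon$.

We have shown that $\mathbb P(Z_0\in B,\ Z\in\mathcal A)=o(1)$. Starting from $\mu_0$ amounts to conditioning on $Z_0\in B$, which multiplies this bound by $\beta$. ∎

**Lemma 7.** *The potentials (1), with parameters (2), satisfy (3).*

*Proof.* On $\{\|z\|_V\le r/4\}$, the map $(x,y)\mapsto(x,2y)$ increases $f_V$ by at most

$$\tfrac32(r/4)^2+\lambda(r/2)^\alpha<d/2.$$

It multiplies volume by $2^{d-2T}$. Hence $\pi_V(\|z\|_V\le r/4)\le e^{d/2}2^{-(d-2T)}=o(1)$.

Since $u$ is homogeneous of degree one, (F2) gives $\mathbb E[\alpha\lambda\|z\|_V^{\alpha-1}u(x)]\le2T$. When $\|z\|_V>r/4$, we have $\lambda\|z\|_V^{\alpha-1}\ge4^{1-\alpha}G$. Markov's inequality now gives

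$$\pi_V(u>s)\le o(1)+4^\alpha T/(Gs).$$

Take $s=(\log d)^{-1/2}$. ∎

### 5.2 Proof of Theorem 1

Take $\lambda=1$, so that $G=d^{1-1/\alpha}$ and $q\le T^2/\log^{10}T$. Draw $(V,\mu_0,\mathcal A)$ from Lemma 6. One max query evaluates $f_V$, but $f_V$ is not differentiable. We first perturb its linear pieces so that the sampler never queries a corner exactly, and then round the corners.

**Smoothing.** Let $\ell_1,\dots,\ell_{2T}$ be the functions $\pm\langle v_i,x\rangle/(2\sqrt T)$. Let $W_j(x)=e^{-|x|^2}p_j(x)$, where the $p_j$ are polynomials of degree at most $q$ with independent standard Gaussian coefficients. The vector $\zeta_i$ collects the coefficients of the two polynomials attached to row $i$.

Let $\operatorname{smax}$ be the convolution of the maximum on $\mathbb R^{2T}$ with a smooth even probability density supported in $[-\delta_3,\delta_3]^{2T}$. It is smooth and convex, and its gradient lies in the probability simplex. It is within $\delta_3$ of the maximum, and equals the maximum when the two largest arguments differ by more than $2\delta_3$. Define

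$$
\begin{aligned}
N(z)&=\sqrt{\delta_1^2+|y|^2}+\delta_1\sqrt{1+|x|^2}-3\delta_1+\operatorname{smax}_j\big(\ell_j(x)+\delta_2W_j(x)\big),\\
f(z)&=\tfrac12|z|^2+N(z)_+^\alpha .
\end{aligned}
$$

We choose $\delta_1\le1/4$, then $\delta_2$, then $\delta_3\le\delta_1/3$. Given $\delta_1$, take $\delta_2>0$ so small that, with probability at least $1-1/d$, for all $j$ and $x$,

$$
\delta_2|W_j|\le\delta_1/3,\qquad \delta_2|\nabla W_j|\le\delta_1,\qquad \delta_2\|\nabla^2W_j\|\le\delta_1(1+|x|^2)^{-3/2}. \tag{4}
$$

**Membership in the class.** Suppose (4) holds and $V$ is regular. Each function $\ell_j+\delta_2W_j+\delta_1\sqrt{1+|x|^2}$ is convex. Since $\operatorname{smax}$ commutes with adding a common term to all its arguments, $N$ is convex. It is also smooth and $2$-Lipschitz, with $N(0)<0$. Thus $f$ is a potential and

$$|\nabla f(z)|\le|z|+\alpha2^\alpha|z|^{\alpha-1}.$$

So $f\in\mathcal G_\alpha$.

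Moreover, $|N(z)-\|z\|_V|\le3\delta_1(1+|x|)$, which gives $|f-f_V|=O_\alpha(\delta_1(1+|z|)^\alpha)$. Both functions lie between $|z|^2/2$ and $|z|^2/2+(2|z|)^\alpha$. We can therefore fix $\delta_1=\delta_1(\alpha,d)$ so that $\pi\propto e^{-f}$ satisfies $\|\pi-\pi_V\|_{TV}\le1/d$.

By (F2), $\mathbb E_{\pi_V}|y|^\alpha\le d$. Also, $|x|\le2\sqrt T$ with probability $1-o(1)$. The median of $|z|$ under $\pi$ is therefore at most $2\sqrt T+2d^{1/\alpha}\le4d^{1/\gamma}$. Now (F1) gives $\gamma$-concentration with $\tau(s)=4+\sqrt{2\log(1/s)}$.

**The sampler does not see the rounding.** Run the sampler with $\operatorname{smax}$ replaced by the maximum. Each reply is computed from one max query, so Lemma 6(c) applies.

We claim that, almost surely, the maximum is attained by a single index at every query. Condition on $V$, $Z_0$, the sampler's randomness, and the values of all $W_j$ at earlier queries. If the next $x$ is new, some polynomial of degree at most $q$ vanishes at all earlier $x$'s but not at this one. The values $W_j(x)$ are then conditionally independent nondegenerate Gaussians, so ties have probability zero. A repeated $x$ creates no new tie.

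There are finitely many queries. We can thus choose $\delta_3>0$ so that, with probability at least $1-1/d$, the two largest arguments differ by more than $2\delta_3$ at every query. On this event the run coincides with the run on $f$.

Consequently, the run on $f$ ends in $\mathcal A$ with probability $o(1)$. By averaging, this remains true for some fixed realization with $V$ regular and (4) satisfied. For that realization, $\pi(\mathcal A)\ge1-1/\beta-o(1)$. Finally, (F3) replaces $\mu_0$ by a $\beta$-warm law for $\pi$, changing the output law by at most $\beta/d$. ∎

### 5.3 Proof of Theorem 3

Take $\lambda=\eta=d^{-b}$ in (1), so that $G=d^{1-(b+1)/\alpha}$. By Lemmas 6 and 7, there are a regular $V$ and a $\beta$-warm start for which the sampler, given the values of $f_V$, has error at least $1-1/\beta-o(1)$ with respect to $\pi_V$.

Put $\delta=\eta/(2\alpha)$ and define

$$
M(z)=\min_{z'}\big\{\|z'\|_V^2+|z-z'|^2/\delta\big\},\qquad f(z)=\tfrac12|z|^2+\eta M(z)^{\alpha/2}.
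$$

The Moreau envelope $M$ is nonnegative and convex, and its gradient is $2/\delta$-Lipschitz. In particular, $|\nabla M|^2\le4M/\delta$. Since $M\le2|z|^2$,

$$
\|\nabla^2f\|\le1+\eta\,\alpha(\alpha-1)M^{\alpha/2-1}/\delta\le1+\alpha^32^{\alpha/2}|z|^{\alpha-2}.
$$

This gives (ii), and integration from the origin gives (i). Hence $f\in\mathcal E_\alpha$.

The inequality $\|z\|_V\le\|z'\|_V+\sqrt2|z-z'|$ and Cauchy–Schwarz yield $M\le\|z\|_V^2\le(1+2\delta)M$. Therefore

$$f\le f_V\le e^{\alpha\delta}f\le(1+\eta)f.$$

So $f_V$ is an oracle for $f$ of relative precision $\eta$. By (F2), the ratio of the normalizing constant of $f_V$ to that of $f$ is at least $\mathbb E_\pi e^{-\eta f}\ge1-\eta d$. Thus $\pi\ge(1-\eta d)\pi_V$, and $\|\pi-\pi_V\|_{TV}\le\eta d=o(1)$. Apply (F3). ∎

### 5.4 Proof of Theorem 4

In both parts, one max query answers one oracle call. By Lemma 6, it suffices to verify (3).

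For (a), take $F=Gu(x)$ and $T=\lfloor G/\log G\rfloor$. This function is $G$-Lipschitz when $V$ is regular, and (F2) gives $\mathbb Eu\le2T/G=o(1)$.

For (b), take the set $\{\|z\|_V\le\sqrt2\}$ and $T=\lfloor d/\log d\rfloor$. The set contains the unit ball when $V$ is regular. Let $\Gamma(s)$ be the standard Gaussian mass of the ball of radius $s$ in $\mathbb R^{d-2T}$. Polar coordinates give

$$\Gamma'(s)/\Gamma(s)\ge(d-2T)e^{-s^2/2}/s\ge(d-2T)/4,\qquad 0<s\le\sqrt2.$$

The marginal density of $x$ is proportional to $e^{-|x|^2/2}\,\Gamma((\sqrt2-u(x))_+)$. Integration by parts for this Lipschitz density gives $\mathbb Eu\le8T/(d-2T)=o(1)$. ∎

### 5.5 Proof of Proposition 5

We show that the posterior mean of $V^\top V$ remains at least $(T/2)I$. The algorithm can learn a few rows completely, and it can choose them adaptively. We therefore stop tracking a row once much has been learned about it, and show that removing those rows costs little. The three tail bounds used below are proved in Section 5.6.

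Append the query $\|V\xi\|_\infty$, so that there are $q\le2T^2/\log^{10}T$ queries. For a small universal constant $c_0$, set

$$k=c_0T/\log^4T,\qquad j_0=\lceil c_0T/\log^3T\rceil .$$

**Step 1: revealing one row at a time.** For each query, inspect its $2T$ functions in a fresh uniformly random order. For each function, first reveal whether it exceeds the running maximum, which is initially $-\infty$. If it does, reveal its value in a second step. Otherwise the second step is empty.

The algorithm sees only the final maxima, so its queries are independent of these orderings. The expected number of positive answers per query is thus at most $\sum_{j\le2T}1/j\le1+\log(2T)$. Pad with empty steps to a total of $H=2^L\in[T^3,2T^3)$ steps.

Let $\mathcal F_t$ contain the algorithm's randomness, the orderings and the first $t$ answers. Write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$.

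By induction, the pairs $(v_i,\zeta_i)$ are independent given $\mathcal F_t$. Each has a standard Gaussian density restricted to a convex subset of an affine subspace, so (F1) applies. Step $t$ changes the law of at most one pair, whose index is $\mathcal F_{t-1}$-measurable. Define the martingales

$$m_i(t)=\mathbb E_tv_i,\qquad A_i(t)=\mathbb E_t[v_iv_i^\top].$$

By Lemma 8, revealing a value moves the mean by a conditional expected squared distance of at most $C$. For a comparison whose positive answer has conditional probability $p$, the corresponding bound is

$$2p\log(e/p)\le2p(1+\log T)+2/T.$$

Summing over the steps gives

$$\sum_i\mathbb E|m_i(H)|^2\le Cq\log^2T. \tag{5}$$

**Step 2: bounded jumps and stopping.** At each nonempty step, toss an independent hidden coin with heads probability $T^{-5}$. If it shows heads, or if the answer would move the mean by more than $\sqrt k$, reveal only the word "halt" and make all later steps empty. From now on we use this coarser filtration.

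By Lemma 8, a halt has probability at most $H(T^{-5}+Ce^{-c\sqrt k})\le1/T$. Before a halt, the posterior laws are unchanged. Bound (5) persists by Jensen's inequality.

A halt changes only the law of the current pair, and multiplies its density by at most $T^5$. For a unit vector $g$, (F1) gives $\mathbb E_{t-1}\exp(\langle g,v_i-m_i(t-1)\rangle^2/4)\le\sqrt2$. After a halt at time $t$, Jensen's inequality therefore gives

$$\mathbb E_t\langle g,v_i-m_i(t-1)\rangle^2\le4\log(\sqrt2\,T^5)\le k.$$

Thus at every step, whether or not it is a halt,

$$|m_i(t)-m_i(t-1)|\le\sqrt k,\qquad \|A_i(t)\|^{1/2}\le|m_i(t-1)|+\sqrt{k+1}.$$

Let $\tau_i$ be the first time at which either $|m_i(t)|^2$ or $\sum_{s\le t}|m_i(s)-m_i(s-1)|^2$ exceeds $k$. Write $\bar m_i$ and $\bar A_i$ for the martingales stopped at $\tau_i$. Then, surely,

$$0\preceq\bar A_i(t)\preceq5kI,\qquad \sum_t|\bar m_i(t)-\bar m_i(t-1)|^2\le2k. \tag{6}$$

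Let $J=\{i:\tau_i\le H\}$. Doob's and Markov's inequalities give $\mathbb E|J|\le2\sum_i\mathbb E|m_i(H)|^2/k$. Hence, by (5),

$$\mathbb P(|J|>j_0)\le C/(c_0^2\log T). \tag{7}$$

**Step 3: the stopped sum stays near $TI$.** Let $\rho$ be the first time at which $\|\sum_i\bar A_i(t)-TI\|>T$, and put

$$S_t=\sum_i\bar A_i(t\wedge\rho)-TI.$$

Only one summand moves per step. Therefore $\|S_t-S_{t-1}\|\le5k$ and $\|S_t\|\le2T$. For the same reason, cross terms between different summands vanish in conditional second moments. For $s<t$, (6) gives

$$
\mathbb E_s(S_t-S_s)^2\preceq\sum_i\mathbb E_s\bar A_i(t\wedge\rho)^2\preceq5k\,\mathbb E_s(S_t+TI)\preceq15kT\,I.
$$

Apply Lemma 10 with $\sigma^2=15kT$ and $a=3\log T$. With probability at least $1-1/T$, it gives $\|S_H\|\le C\sqrt{c_0}\,T\le T/4$. On this event $\rho>H$, so

$$\sum_i\bar A_i(H)\succeq\tfrac34TI. \tag{8}$$

**Step 4: every small set of rows contributes little.** Fix a unit vector $p\in\mathbb R^T$ and let $X_t=\sum_ip_i\bar m_i(t)$. We claim that, for $s<t$ and $\mathcal F_s$-measurable $g$,

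$$\mathbb E_se^{\langle g,X_t-X_s\rangle}\le e^{|g|^2/2}. \tag{9}$$

This is immediate if a halt has occurred by time $s$. Otherwise, for $t\ge s$, set

$$Y_i(t)=\mathbb E_te^{p_i\langle g,v_i-m_i(s)\rangle},\qquad Y(t)=\prod_{i:\,\tau_i>s}Y_i(t\wedge\tau_i).$$

Each step changes at most one factor, whose index is predictable. So $Y$ is a martingale conditionally on $\mathcal F_s$. We have $Y(s)\le e^{|g|^2/2}$ by (F1), and $Y(t)\ge e^{\langle g,X_t-X_s\rangle}$ by Jensen's inequality. This proves (9).

Since one row moves at a time, (6) gives $\sum_t|X_t-X_{t-1}|^2\le2k$. Lemma 9 then shows that

$$|X_H|^2\le2e(k+L^2a)$$

with probability at least $1-Le^{-a}$.

For each set of $j_0$ coordinates, take a $1/2$-net of the unit vectors supported there. There are at most $(5T)^{j_0}$ net points in total. Choose $a=2j_0\log(5T)$ and take a union bound. With probability at least $1-1/T$, simultaneously for all $J'$ with $|J'|\le j_0$,

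$$
\Big\|\sum_{i\in J'}\bar m_i(H)\bar m_i(H)^\top\Big\|\le8e(k+L^2a)\le Cc_0T\le T/8. \tag{10}
$$

**Step 5: conclusion.** Fix $c_0$ small enough for (8) and (10). With probability at least $1-C/\log T$, there is no halt, $|J|\le j_0$, and both estimates hold. In the absence of a halt, (F1) gives $\bar A_i\preceq I+\bar m_i\bar m_i^\top$. Consequently,

$$
\mathbb E_H[V^\top V]\succeq\sum_{i\notin J}\bar A_i(H)\succeq\Big(\frac{3T}4-j_0-\frac T8\Big)I\succeq\frac T2I.
$$

On this event, both $\xi$ and $\|V\xi\|_\infty$ are determined by $\mathcal F_H$. Hence

$$T\|V\xi\|_\infty^2\ge\mathbb E_H|V\xi|^2\ge T/2.\qquad∎$$

### 5.6 Tail bounds

**Lemma 8.** *Let $(v,\zeta)$ be $1$-strongly log-concave on an affine subspace, and let $m=\mathbb Ev$.*

*(a) Let $\chi$ be the indicator of an event of probability $p$, and let $\Delta=\mathbb E[v\mid\chi]-m$. Then $\mathbb E|\Delta|^2\le2p\log(e/p)$ and $\mathbb P(|\Delta|>a)\le2e^{-a^2/2}$.*

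*(b) Let $\phi$ be an affine function of $(v,\zeta)$, and let $\Delta=\mathbb E[v\mid\phi]-m$. Then $\mathbb P(|\Delta|>a)\le Ce^{-ca}$.*

*Proof.* For an event $B$ of positive probability, put $g=\mathbb E[v\mid B]-m$. By Jensen's inequality and (F1),

$$e^{|g|^2}\le\mathbb E[e^{\langle g,v-m\rangle}\mid B]\le e^{|g|^2/2}/\mathbb P(B).$$

So $|g|^2\le2\log(1/\mathbb P(B))$. Applying this to both outcomes of $\chi$ proves (a), since the binary entropy is at most $p\log(e/p)$.

For (b), we may assume that $\phi$ has mean $0$, variance $1$ and density $\varrho$. For a unit vector $g$, write

$$\langle g,v-m\rangle=a_1\phi+a_2Y,$$

where $(\phi,Y)$ is isotropic and log-concave in $\mathbb R^2$, and $a_1^2+a_2^2\le1$. If $a_2=0$, take $Y$ to be an independent standard Gaussian.

Every isotropic log-concave density on $\mathbb R^2$ is bounded by $Ce^{-c(|s|+|y|)}$ [9, Theorem 2]. Thus, for almost every $s$ with $\varrho(s)>0$,

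$$\varrho(s)\le Ce^{-c|s|},\qquad \mathbb E[e^{c|Y|/2}\mid\phi=s]\le C/\varrho(s).$$

Both $|s|$ and $\mathbb E[|Y|\mid\phi=s]$ are therefore at most $C\log(C/\varrho(s))$. This bound does not depend on $g$. Taking a countable dense set of directions gives $|\Delta|\le C\log(C/\varrho(\phi))$. Finally, $\mathbb E\varrho(\phi)^{-1/2}=\int\sqrt\varrho\le C$, so Markov's inequality proves (b). ∎

In the next two lemmas, $H=2^L$ with $L\ge1$. Let $\mathcal D_\ell$ be the partition of $(0,H]$ into $2^\ell$ equal intervals, and let $R^-,R^+$ denote the left and right halves of an interval $R$.

**Lemma 9.** *Let $X_t$ be an adapted vector process with $X_0=0$ that satisfies (9). For $a>0$, with probability at least $1-Le^{-a}$,*

$$|X_H|^2\le e\Big(\sum_t|X_t-X_{t-1}|^2+2L^2a\Big).$$

*Proof.* Write $X_R$ for the increment over $R$, and put $U_\ell=\sum_{R\in\mathcal D_\ell}|X_R|^2$. Then

$$U_\ell=U_{\ell+1}+2\sum_{R\in\mathcal D_\ell}\langle X_{R^-},X_{R^+}\rangle.$$

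Applying (9) successively at the midpoints gives

$$\mathbb E\exp\sum_{R\in\mathcal D_\ell}\Big(\frac{\langle X_{R^-},X_{R^+}\rangle}L-\frac{|X_{R^-}|^2}{2L^2}\Big)\le1.$$

Hence $U_\ell\le(1+1/L)U_{\ell+1}+2La$, except with probability at most $e^{-a}$. Iterate over the $L$ levels. ∎

The last lemma is a weak form of the noncommutative John–Nirenberg inequality of Junge and Musat [7]. We give a direct proof.

**Lemma 10.** *Let $S_t$ be a martingale of symmetric $n\times n$ matrices with $S_0=0$. Suppose $\|S_t-S_{t-1}\|\le\sigma$ and $\mathbb E_s(S_t-S_s)^2\preceq\sigma^2I$ for all $s<t$. For $a\ge1$, we have $\|S_H\|\le10\sigma La$ with probability at least $1-(L+2)ne^{-a}$.*

*Proof.* We use Tropp's consequence of Lieb's theorem [15]: for a fixed symmetric matrix $A$ and a random symmetric matrix $Y$,

$$\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}e^{A+\log\mathbb Ee^Y}.$$

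If $\|Y\|\le1$, then $\log\mathbb Ee^Y\preceq\mathbb EY+\mathbb EY^2$. Iteration and Markov's inequality show that every finite adapted symmetric sequence with $\|Y_j\|\le1$ satisfies

$$\sum_jY_j\preceq\sum_j\mathbb E_{j-1}(Y_j+Y_j^2)+aI \tag{11}$$

with probability at least $1-ne^{-a}$.

For $R=(s,t]$, let $Q_R=\mathbb E_s(S_t-S_s)^2$, and put $U_\ell=\sum_{R\in\mathcal D_\ell}Q_R$. The matrices

$$Y_R=\frac{Q_{R^-}+Q_{R^+}}{2\sigma^2L}$$

satisfy $0\preceq Y_R\preceq I/L$ and $\mathbb E_sY_R=Q_R/(2\sigma^2L)$. Applying (11) along $\mathcal D_\ell$ gives

$$U_{\ell+1}\preceq(1+1/L)U_\ell+2\sigma^2La\,I.$$

If this holds at all $L$ levels, then $\|U_L\|\le e(\sigma^2+2\sigma^2L^2a)\le9\sigma^2L^2a$.

Apply (11) twice more, with $Y_t=\pm(S_t-S_{t-1})/(\sigma L)$. This gives

$$\pm S_H/(\sigma L)\preceq U_L/(\sigma L)^2+aI\preceq10aI.\qquad∎$$

### 5.7 Proof of Theorem 2

We truncate the slope of the potential along rays from the mode. We then use the proximal sampler [10] with a rejection step, following the approach of [6].

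**A Lipschitz substitute.** The function $g=f-|z|^2/2$ is convex and nonnegative. It is at most $2Kd$ on the ball of radius $r=d^{1/\alpha}$. Define

$$F(z)=\min_{t\ge1}\{t\,g(z/t)+2d(t-1)\}. \tag{12}$$

The objective is jointly convex in $(z,t)$, so $F$ is convex. Clearly $0\le F\le g$. Taking $t=1+|z|/r$ gives

$$F(z)\le2Kd+G_0|z|,\qquad G_0=(2K+2)d^{1-1/\alpha}.$$

A convex function with this upper bound is $G_0$-Lipschitz.

If $F(z)<g(z)$, a minimizer in (12) has $t>1$. For $s\in[1/t,1]$, using $st$ at the point $sz$ gives

$$F(sz)+2d\le s(F(z)+2d).$$

Hence $\langle z,\nabla F(z)\rangle\ge2d$ at almost every such point. Under $\pi_F\propto e^{-|z|^2/2-F}$, this inner product is nonnegative and has mean at most $d$, by (F2). Therefore $\pi_F(F=g)\ge1/2$.

Accepting a draw from $\pi_F$ with probability $e^{F-g}$ thus produces $\pi$, and succeeds with probability at least $1/2$. We make $O(\log d)$ attempts.

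**Sampling the substitute.** Put $\Lambda=20\log d$ and $h=1/(G_0^2\Lambda)$. From $z$, the proximal sampler draws $z'\sim\mathcal N(z,hI)$. It then samples from the law proportional to $e^{-F}\nu$, where

$$\nu=\mathcal N\Big(\frac{z'}{1+h},\frac h{1+h}I\Big).$$

For a $1$-strongly log-concave target, each iteration divides the relative entropy by at least $(1+h)^2$ [3]. Starting from $\mathcal N(0,I)$, the relative entropy is at most $G_0^2/2$ by (F1). So $O(G_0^2\log^2d)$ iterations give error at most $d^{-3}$.

To implement the second draw, take independent points $X_0,X_1,\dots$ from $\nu$. For $j\ge1$, accept $X_j$ with probability $\min\{1,e^{F(X_0)-F(X_j)-2}\}$, and return the first accepted point.

Write $\bar F=\mathbb E_\nu F$. By (F1), $\nu(|F-\bar F|>1)\le2e^{-\Lambda/2}$. If $|F(X_0)-\bar F|\le1$, each trial succeeds with probability at least $e^{-4}/2$, and the cap at $1$ matters only where $F<\bar F-1$. By Cauchy–Schwarz and (F1), that region has mass $O(e^{-\Lambda/4})$ under the desired law. Thus $O(\log d)$ trials implement the draw with error $O(d^{-5})$.

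**Evaluating the substitute.** Except with exponentially small probability, every point considered has norm $O(d^2)$. The minimizer in (12) then lies in an interval of polynomial length, on which the objective has a polynomial Lipschitz constant. Ternary search evaluates $F$ to within $d^{-10}$ using $O_{\alpha,K}(\log d)$ values of $f$. This changes each acceptance probability by $O(d^{-10})$.

Altogether we use $O_{\alpha,K}(G_0^2\log^5d)$ values, and the errors sum to at most $1/d$.

At relative precision $\eta$, apply the search to the objective in (12) plus $|z|^2$. This function is known to relative accuracy $O(\eta)$. By convexity, a mistaken comparison raises its minimum on the retained interval by a factor of at most $1+O(\eta)$. For large $d$, that minimum is at most $d^C$ with $C$ universal. All acceptance probabilities, including $e^{F-g}$, therefore change by a further $O_{\alpha,K}(\eta d^C\log d)$. A universal choice $\eta=d^{-b_0}$ suffices. ∎

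## 6 Discussion

Under strong convexity and gradient growth of order $\alpha-1$, gradient-free sampling costs $d^{2-2/\alpha}$ evaluations up to logarithms. An exact optimization step and a warm start do not reduce this exponent, and neither does any choice of proposal or adaptation. The cost lies in moving from one typical point to another. At $\alpha=\infty$, the same obstruction accounts for the $d^2$ cost familiar from geometric random walks [5, 11].

Two cases remain open. The first is $\mathcal E_\alpha$ with exact values: the smoothing in Theorem 1 does not control the Hessian, and Theorem 3 needs finite precision. The second is the subclass of $\alpha$-concentrated targets for $\alpha>3$, where our examples spread beyond radius $d^{1/\alpha}$. We have not tried to optimize the logarithmic factors.
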